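# Completing Under-Constrained Systems of Equations as a Diophantine Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To certify that $n$ equations in $n+k$ real variables have a solution, one can add $k$ equations and exhibit a region on which the resulting square system has non-zero topological degree. We ask which systems can be certified when the added equations are arbitrary, and give an exact criterion for analytic systems on a box. For polynomial systems with rational coefficients, the difficulty depends on the parity of $k$. If the region is a finite union of boxes, the existence of a certificate is decidable for odd $k$. For each even $k\ge2$ it is equivalent to Hilbert's tenth problem over the rationals, and the existence of a certificate of topological degree 1 is undecidable. If the region must be a single box, the decidable and the Diophantine case change places for $k\ge 2$. We also refute the conjecture of Lipparini and Ratschan that adding linear equations is no stronger than instantiating variables, and prove it for analytic systems whose solution set has dimension at most $k$.

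## 1 Introduction

A solver for non-linear real arithmetic with exponential and trigonometric functions usually cannot write down a solution exactly. Lipparini and Ratschan [12] therefore let it return a certificate, whose core is a square system of equations and a box on which that system has non-zero topological degree. An input with $n$ equations in $n+k$ variables must first be made square. The solver can instantiate $k$ variables or, more generally, add $k$ linear equations. Lipparini and Ratschan attach a class of systems to each method, prove that the first class is contained in the second, and conjecture that they are equal.

The degree computation that checks a certificate does not need the added equations to be linear. This suggests a question that does not seem to have been studied: *which systems can be certified if we may add any $k$ equations, and can we recognize them?*

For systems of equations on a box, we

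- characterize the analytic systems that have such a certificate,
- determine, up to computable reductions, how hard it is to recognize the polynomial systems that have one,
- refute the conjecture with two cubic equations in three variables, and
- prove that for analytic systems whose solution set has dimension at most $k$, instantiation is as strong as adding arbitrary equations.

The recognition problem leads to $\mathrm{H10}(\mathbb Q)$, the problem of deciding whether a polynomial equation has a rational solution:

| Region | $k=1$ | even $k\ge2$ | odd $k\ge3$ |
|---|---|---|---|
| finite union of boxes | decidable | equivalent to $\mathrm{H10}(\mathbb Q)$ | decidable |
| single box, as in [12] | decidable | decidable | equivalent to $\mathrm{H10}(\mathbb Q)$ |

Satisfiability itself is decidable for these systems. The number theory enters because adding equations amounts to mapping the solution set to a sphere, and maps to an even-dimensional sphere obey quadratic constraints. It disappears if the solver may introduce up to two variables that do not occur in the input.

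**Content.** Section 2 collects background, and Section 3 defines the certificates. Section 4 translates them into maps to spheres. Section 5 states and proves the three main theorems. Sections 6 and 7 contain related work and conclusions.

## 2 Preliminaries

**Systems.** A *box* is a product of compact intervals of positive length, with rational endpoints unless we say otherwise. A *system* is a map $F:B\to\mathbb R^n$ on a box $B\subseteq\mathbb R^m$ that is real analytic near $B$, with $n\ge1$ and *deficiency* $k=m-n\ge1$. This covers terms built from $+,\times,\exp,\sin,\cos$. *Polynomial* always means polynomial with rational coefficients. All maps are continuous.

We write $Z=F^{-1}(0)$ and $Z_\partial=Z\cap\partial B$. We write $F^{+r}$ for $F$ viewed as a system on $B\times[-1,1]^r$ that ignores its last $r$ variables.

The zero set of an analytic map on $B$ and the boundary $\partial B$ are subcomplexes of a finite triangulation of $B$ whose open simplices are analytic submanifolds [13]. In particular, the zero set has finitely many components.

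**Topological degree.** We use homotopy invariance and excision for the degree $\deg(H,\Omega,0)$ of a square map $H$ on a bounded open set $\Omega$. We also use the *reduction property*: if some components of $H(x,y)$ have the form $y-\gamma(x)$, then dropping them and substituting $\gamma(x)$ for $y$, in the other components and in the region, changes the degree at most by a sign.

**Robustness.** A map is *robustly satisfiable* on a box if all maps sufficiently close to it in the supremum norm have a zero there. A zero $p$ in the interior of $B$ is a *robust solution* if the map is robustly satisfiable on every sub-box with $p$ in its interior.

**Fact 1** ([10, Lemma 1 and Theorem 6]). *A square map $H$ is robustly satisfiable on a box $B$ iff there is an open set $\Omega\subseteq\operatorname{int}B$ with $0\notin H(\partial\Omega)$ and $\deg(H,\Omega,0)\neq0$.*

The following two classes are those of [12], restricted to analytic maps.

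- $F\in\mathcal F_{RobI}$ if fixing some $k$ variables at dyadic rationals in the interior of their ranges gives a map with a robust solution.
- $F\in\mathcal F_{RobLEq}$ if $(F,L)$ has a robust solution for some affine $L:\mathbb R^m\to\mathbb R^k$.

By [12, Theorem 2], $\mathcal F_{RobI}\subseteq\mathcal F_{RobLEq}$.

**Semi-algebraic algorithms.** We use the decidability of the first-order theory of the real field, semi-algebraic triangulation, and Hardt's triviality theorem [1]. Hardt's theorem partitions the parameter space of a semi-algebraic family into finitely many semi-algebraic parts, over each of which the family is a product, compatibly with finitely many given subsets. If a semi-algebraic object with given first-order properties over $\mathbb Q$ exists, one can be found by enumeration.

**Diophantine problems.** For $R=\mathbb Z$ or $\mathbb Q$, the problem $\mathrm{H10}(R)$ asks whether a given polynomial has a zero with coordinates in $R$. Sums of squares and products reduce conjunctions and disjunctions of equations to a single equation. The problem $\mathrm{H10}(\mathbb Z)$ is undecidable [15]. We assume nothing about $\mathrm{H10}(\mathbb Q)$. Two problems are *equivalent* if each has a computable many-one reduction to the other.

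**Maps to spheres.** Coefficients are integral unless indicated. Let $\omega_j\in H^j(S^j)$ and $\iota_j\in H^j(\mathbb R^j,\mathbb R^j\setminus0)$ be the standard generators. The next lemma is a classical consequence of Serre's work [16].

**Lemma 1.** *Let $X$ be a finite complex, $j\ge1$ and $u\in H^j(X;\mathbb Q)$. Then $u$ is a rational multiple of $g^*\omega_j$ for some $g:X\to S^j$ iff $u\smile u=0$. For odd $j$ this always holds.*

*Proof.* Necessity follows from $\omega_j\smile\omega_j=0$, and the last claim from graded commutativity.

The rationalization $S^j_{\mathbb Q}$ is a mapping telescope of self-maps of $S^j$. For odd $j$ it is a $K(\mathbb Q,j)$. For even $j$ it is the homotopy fibre of the squaring map $K(\mathbb Q,j)\to K(\mathbb Q,2j)$ [5]. So a class with $u\smile u=0$ is pulled back along a map $X\to S^j_{\mathbb Q}$. By compactness, this map lands in a finite part of the telescope, which is homotopy equivalent to $S^j$. ∎

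## 3 Goal

We keep the degree test of [12] and remove the restriction on the added equations.

**Definition 1.** Let $F$ be a system of deficiency $k$. A pair $(L,\Omega)$, with $L:B\to\mathbb R^k$ and $\Omega\subseteq\operatorname{int}B$ open, is *admissible* if $(F,L)$ has no zero on $\partial\Omega$. Its *degree* is $\deg((F,L),\Omega,0)$. We write $D(F)$ for the set of degrees of admissible pairs.

Negating a component of $L$ shows that $D(F)=-D(F)$.

**Definition 2.** A *certificate* for $F$ is an admissible pair of non-zero degree in which $L$ is polynomial and $\Omega$ is the interior of a finite union of boxes. It is a *box certificate* if $\Omega$ is the interior of a single box. The classes $\mathcal F_{Eq}$ and $\mathcal F_{Box}$ consist of the systems that have a certificate and a box certificate, respectively.

A certificate proves that $F$ has a zero. When $F$ is given by terms, it can be checked by interval arithmetic [9]. Single boxes are the regions used in [12], and unions of boxes are those used in [10].

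**Example 1.** On $[-1,1]^3$ let
$$F(x,y,z)=(xy+yz+zx)\cdot(x,y),\qquad L=x+y+z .$$
Substituting $z=-x-y$ turns $F$ into $-(x^2+xy+y^2)\cdot(x,y)$. Hence the origin is the only zero of $(F,L)$, and the degree on every box around it is $\pm1$. So $F$ has a box certificate and lies in $\mathcal F_{RobLEq}$.

Our goal is to describe $\mathcal F_{Eq}$ and $\mathcal F_{Box}$ and to compare them with the classes of [12].

## 4 Method

We separate the part of the degree that depends on $F$ from the part that the solver chooses.

### 4.1 The solution class

The class $F^*\iota_n\in H^n(B,B\setminus Z)$ is the primary obstruction to removing the zeros of $F$ by small perturbations [8]. By Alexander–Lefschetz duality [4, Chapter VIII], the cap product with the orientation class is an isomorphism
$$H^n(B,B\setminus Z)\cong H_k(Z,Z_\partial).$$
We call the image $[F]$ of $F^*\iota_n$ the *solution class*. It has dimension $k$ even when $Z$ has larger dimension. Naturality of duality gives three standard properties.

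- **(S1)** If $Z\subseteq\operatorname{int}B$ and the Jacobian of $F$ has full rank on $Z$, then $[F]$ is a fundamental class of the manifold $Z$.
- **(S2)** If $F=\chi F'$ for a function $\chi\ge0$, then $[F]$ is the image of $[F']$ under the inclusion of the solution sets. Indeed, the linear homotopy from $F$ to $F'$ has no zeros outside $Z$.
- **(S3)** The class $[F^{+1}]$ is, up to sign, the cross product of $[F]$ with the fundamental class of $[-1,1]$. This cross product is an isomorphism between the two homology groups.

### 4.2 Added equations as maps to a sphere

View $S^k$ as $\mathbb R^k\cup\{\infty\}$. For $\epsilon>0$, define $c_\epsilon:S^k\to S^k$ by $c_\epsilon(w)=w/(\epsilon-|w|)$ if $|w|<\epsilon$, and $c_\epsilon(w)=\infty$ otherwise. This map has degree 1.

For an admissible pair $(L,\Omega)$, choose $\epsilon>0$ with $|L|\ge\epsilon$ on $Z\cap\partial\Omega$. The *associated map*
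$$\ell:(Z,Z_\partial)\to(S^k,\infty)$$
equals $c_\epsilon\circ L$ on $Z\cap\Omega$ and $\infty$ elsewhere.

**Lemma 2.** *The degree of an admissible pair is $\pm\langle\ell^*\omega_k,[F]\rangle$, where $\ell$ is its associated map. Moreover,*
$$D(F)=\{\langle\ell^*\omega_k,[F]\rangle\mid \ell:(Z,Z_\partial)\to(S^k,\infty)\},$$
*and every non-zero element of $D(F)$ is the degree of a certificate.*

*Proof.* Let $C$ be the compact set of zeros of $(F,L)$ in $\Omega$. The degree is the value of $F^*\iota_n\smile L^*\iota_k$ on the orientation class in $H_m(\Omega,\Omega\setminus C)$. By the adjunction of cup and cap products, this is, up to sign, the value on $[F]$ of
$$L^*\iota_k\in H^k(Z\cap\Omega,(Z\cap\Omega)\setminus C)\cong H^k(Z,Z\setminus C).$$
The image of this class in $H^k(Z,Z_\partial)$ is $\ell^*\omega_k$. This proves the first claim.

Now let $\ell:(Z,Z_\partial)\to(S^k,\infty)$ be arbitrary. The compact set $\{|\ell|\le1\}$ is disjoint from the compact set $\{|\ell|\ge2\}\cup\partial B$. Choose a finite union of sub-boxes that avoids the second set and whose interior $\Omega$ contains the first. By Tietze's theorem, extend the restriction of $\ell$ to $\{|\ell|\le2\}$ to a map $L:B\to\mathbb R^k$.

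Then $|L|>1$ on $Z\cap\partial\Omega$, so $(L,\Omega)$ is admissible. Its associated map is $c_1\circ\ell$, so its degree is $\pm\langle\ell^*\omega_k,[F]\rangle$. The sign can be corrected by negating a component. Replacing $L$ by a polynomial map at distance less than 1 preserves admissibility and the degree. ∎

By Fact 1 and Lemma 2, $F\in\mathcal F_{Eq}$ iff some continuous $L$ makes $(F,L)$ robustly satisfiable. So nothing is lost by restricting certificates to polynomials and unions of boxes.

### 4.3 Computing the solution class

**Lemma 3.** *Given a polynomial system on a box with real algebraic endpoints, one can compute a triangulation of $(Z,Z_\partial)$ and a simplicial cycle representing $\pm[F]$.*

*Proof.* Compute a triangulation of $B$ in which $\partial B$ is a subcomplex and the sign vector $\operatorname{sgn}F\in\{-1,0,1\}^n$ is constant on each open simplex. Order sign vectors componentwise by $0\prec1$ and $0\prec-1$. Their order complex triangulates $[-1,1]^n$.

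By continuity, $\tau\mapsto\operatorname{sgn}F(\tau)$ is order preserving on simplices. It therefore defines a simplicial map $\hat F$ from the barycentric subdivision to $[-1,1]^n$. The maps $F$ and $\hat F$ have the same sign vector at every point, so $F^*\iota_n=\hat F^*\iota_n$.

Let $v_i$ be the vector of $i$ ones followed by $n-i$ zeros. The class $\iota_n$ is represented by the cochain dual to the simplex $[v_0,\dots,v_n]$. By the simplicial formula for the cap product, $\pm[F]$ is represented by
$$\sum\varepsilon(\tau_0,\dots,\tau_m)\,[\tau_0,\dots,\tau_k].$$
The sum runs over the full flags of simplices $\tau_0<\dots<\tau_m$ with $\operatorname{sgn}F(\tau_{k+i})=v_i$ for $0\le i\le n$, and $\varepsilon$ is the orientation of the flag. ∎

## 5 Theoretical Characterization

The first theorem says which systems have a certificate.

**Theorem 1.** *Let $F$ be an analytic system of deficiency $k\ge1$ on a box $B$.*

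1. *$F\in\mathcal F_{Eq}$ iff some $u\in H^k(Z,Z_\partial;\mathbb Q)$ satisfies $u\smile u=0$ and $\langle u,[F]\rangle=1$. For odd $k$, this holds iff $[F]$ has infinite order.*
2. *For $k\ge2$, $F$ has a certificate with $\Omega=\operatorname{int}B$ iff some $v\in H^{k-1}(Z_\partial;\mathbb Q)$ satisfies $v\smile v=0$ and $\langle v,\partial[F]\rangle=1$. For even $k$, and also for $k=1$, such a certificate exists iff $\partial[F]$ has infinite order.*
3. *$F^{+r}\in\mathcal F_{Eq}$ for some $r\ge0$ iff $[F]$ has infinite order. In that case $F^{+1}$ or $F^{+2}$ lies in $\mathcal F_{Box}$.*

The second theorem shows that the quadratic conditions are as hard as arbitrary equations over $\mathbb Q$.

**Theorem 2.** *Fix $k\ge1$, and let the input be a polynomial system of deficiency $k$ on a box.*

1. *Membership in $\mathcal F_{Eq}$ is decidable for odd $k$. For even $k$ it is equivalent to $\mathrm{H10}(\mathbb Q)$, and the existence of a certificate of topological degree 1 is undecidable. Both claims for even $k$ also hold for systems of quadratic equations.*
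2. *Membership in $\mathcal F_{Box}$ is decidable for even $k$ and for $k=1$. For odd $k\ge3$ it is equivalent to $\mathrm{H10}(\mathbb Q)$.*

The third theorem settles the conjecture that $\mathcal F_{RobI}=\mathcal F_{RobLEq}$.

**Theorem 3.** *For analytic systems on boxes,*
$$\mathcal F_{RobI}\subsetneq\mathcal F_{RobLEq}\subsetneq\mathcal F_{Box}\subsetneq\mathcal F_{Eq},$$
*and polynomial systems separate the classes. The four classes contain the same systems with $\dim Z\le k$.*

We prove Theorem 1 in Section 5.1, Theorem 2 in Sections 5.2 and 5.3, and Theorem 3 in Section 5.4.

### 5.1 Existence of certificates

*Proof of Theorem 1.* (1) By Lemma 2, $F\in\mathcal F_{Eq}$ iff $\langle\ell^*\omega_k,[F]\rangle\ne0$ for some pointed map $\ell:Z/Z_\partial\to S^k$. Here $Z/\emptyset$ means $Z$ with a disjoint base point. Every map can be made pointed by a rotation of $S^k$. The claim now follows from Lemma 1, after rescaling $u$.

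(2) The pair $(L,\operatorname{int}B)$ is admissible iff $L$ has no zero on $Z_\partial$. Let $k\ge2$, and put $g=L/|L|:Z_\partial\to S^{k-1}$. The class $\ell^*\omega_k=L^*\iota_k$ is, up to sign, the coboundary of $g^*\omega_{k-1}$. So the degree is
$$\pm\langle g^*\omega_{k-1},\partial[F]\rangle .$$
Every map $g$ arises in this way by Tietze's theorem, and $L$ can be approximated by a polynomial map. Now apply Lemma 1 with $j=k-1$.

For $k=1$, the degree is, up to sign, the sum of the coefficients of $\partial[F]\in H_0(Z_\partial)$ on the components where $L>0$. We can choose these components freely, so a certificate exists iff $\partial[F]\neq0$.

(3) If $F^{+r}\in\mathcal F_{Eq}$, then $[F^{+r}]$ has infinite order by (1), and so does $[F]$ by (S3).

Conversely, let $[F]$ have infinite order, and choose $r\in\{1,2\}$ with $k+r$ even. The boundary part of the solution set $Z\times[-1,1]^r$ contains the deformation retract $Z\times\{(1,\dots,1)\}$. Its inclusion is therefore surjective in homology, so the boundary homomorphism of the pair is injective. Hence $\partial[F^{+r}]$ has infinite order, and (2) applies. ∎

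### 5.2 Encoding Diophantine equations

Fix an even number $j\ge2$. For a finite list $Q$ of integral quadratic forms in $u_0,\dots,u_h$, put
$$D_Q=\{u_0\mid u\in\mathbb Z^{h+1},\ Q(u)=0\}.$$
We first encode $D_Q$ in a space, using the construction of Čadek, Krčál, Matoušek, Vokřínek and Wagner [3].

**Lemma 4.** *From $Q$ one can compute a compact semi-algebraic set $Y\subseteq\mathbb R^d$ that contains the unit sphere $S_0$ of $\mathbb R^{j+1}\times\{0\}$ and satisfies*
$$\{\deg(g|_{S_0})\mid g:Y\to S^j\}=D_Q .$$

*Proof.* Let $W=S_0\vee\dots\vee S_h$ be a wedge of $j$-spheres, with inclusions $\nu_0,\dots,\nu_h$. For each form $\sum_{a\le b}q_{ab}u_au_b$ in $Q$, attach a $2j$-cell along the sum of Whitehead products $\sum q_{ab}[\nu_a,\nu_b]$.

Consider a map $W\to S^j$ of degree $u_a$ on $S_a$. By naturality and bilinearity, it sends the attaching class to
$$\Big(\sum q_{ab}u_au_b\Big)[\mathrm{id},\mathrm{id}]\in\pi_{2j-1}(S^j).$$
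For even $j$, the class $[\mathrm{id},\mathrm{id}]$ has Hopf invariant $\pm2$ and hence infinite order [18]. So the map extends over all cells iff $Q(u)=0$.

To make this effective, take each $S_a$ to be the boundary of a simplex. Compute simplicial approximations of the explicit attaching maps, and glue in their simplicial mapping cones. Realize the resulting complex with affinely independent rational vertices, so that $S_0$ surrounds the origin in $\mathbb R^{j+1}\times\{0\}$. A radial semi-algebraic homeomorphism of the factor $\mathbb R^{j+1}$ makes $S_0$ round. ∎

Next we turn $Y$ into a polynomial system. We start from regular equations for $S_0$ and multiply them by a square. This enlarges the solution set until it contains a copy of $Y$, while the solution class is still carried by $S_0$. We also stretch the solution set along a diagonal, so that a box gains nothing by cutting off part of $Y$.

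**Lemma 5.** *From $Y$ one can compute a polynomial system $G$ of deficiency $j$ on a box $B$, with solution set $Z\subseteq\operatorname{int}B$, for which there are a map $\pi:Z\to Y$ and a homotopy $\sigma_s:Y\to Z$, with $s$ in an interval around $0$, such that*

- *(i) $\pi\circ\sigma_s=\mathrm{id}$ for all $s$,*
- *(ii) $[G]=\pm(\sigma_s)_*[S_0]$ for all $s$, and*
- *(iii) every box either contains $\sigma_0(Y)$ in its interior or is disjoint from some $\sigma_s(Y)$.*

*Proof.* Choose an integer $c\ge1$ with $Y\subseteq[-c,c]^d$. In $\mathbb R^{d+1}$, let
$$X=Y\times[-3c,3c],\qquad P(x)=(x_1^2+\dots+x_{j+1}^2-1,\ x_{j+2},\dots,x_{d+1}).$$
The map $P$ is proper, and its zero set $S_0\times\{0\}$ is regular and lies in $X$. From a triangulation, compute a bounded open semi-algebraic set $U\supseteq X$ with a retraction $\rho:U\to X$.

We claim that there is a polynomial $\lambda\ge0$ with
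$$\lambda|P|^2<1\ \text{ on }X,\qquad \lambda|P|^2>1\ \text{ on }\mathbb R^{d+1}\setminus U. \tag{$*$}$$
Choose an integer $R$ such that $U\subseteq\{|x|<R\}$ and $|P|>1$ for $|x|\ge R$. On the compact set $\{|x|\le R\}\setminus U$, the function $\operatorname{dist}(x,X)\,|P(x)|$ is positive, so it is at least $2/C$ for some $C>0$. By Weierstrass approximation, there is a polynomial $\mu$ with
$$|\mu(x)-C\operatorname{dist}(x,X)|\cdot|P(x)|<1\qquad\text{for }|x|\le R .$$
Then $|\mu||P|<1$ on $X$, and $|\mu||P|>1$ on $\{|x|\le R\}\setminus U$. Hence $\lambda=\mu^2+(|x|/R)^{2N}$ satisfies $(*)$ for large $N$. The requirements on $\lambda$ are first-order, so we can find one by enumeration.

With a new variable $t$, put
$$q=t^2+\lambda(x)|P(x)|^2-1,\qquad G_0=q^2\cdot\big(P(x),\,t-1\big).$$
These are $d+2-j$ equations in $d+2$ variables. The zero set of $(P,t-1)$ is $S_0\times\{(0,1)\}$, and $q$ vanishes on it. So the zero set of $G_0$ is $\{q=0\}$, which by $(*)$ is a compact subset of $U\times[-1,1]$.

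Let $T$ be the linear automorphism that adds $x_{d+1}$ to every other coordinate, including $t$. Put $G=G_0\circ T^{-1}$, and take a box $B$ with $Z=T(\{q=0\})$ in its interior. For $y\in Y$ and $|s|\le3c$, define
$$\sigma_s(y)=T\Big(y,\ s,\ \sqrt{1-\lambda(y,s)|P(y,s)|^2}\Big).$$
Let $\pi(T(x,t))$ be the $Y$-component of $\rho(x)$. Then (i) holds.

The set $\sigma_0(S_0)$ is the regular zero set of $(P,t-1)\circ T^{-1}$. So (S1) and (S2) give (ii) for $s=0$, and homotopy invariance gives it for all $s$.

For (iii), note that all coordinates of $\sigma_s(y)$ lie in $[s-c,s+c]$. If a box $\prod[a_i,b_i]$ does not contain $\sigma_0(Y)$ in its interior, then $b_i\le c$ or $a_i\ge-c$ for some $i$. The box then misses $\sigma_{3c}(Y)$ or $\sigma_{-3c}(Y)$, respectively. ∎

**Lemma 6.** *The system $G$ has the following properties.*

1. *$D(G)=D_Q$.*
2. *$G\notin\mathcal F_{Box}$.*
3. *$G^{+1}\in\mathcal F_{Box}$ iff $D_Q\ne\{0\}$. In every box certificate for $G^{+1}$, the box has the form $B'\times[a,b]$ with $\sigma_0(Y)\subseteq B'$.*

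*Proof.* (1) Since $Z_\partial=\emptyset$, Lemma 2 and (ii) show that $D(G)$ consists of the numbers $\pm\deg(\ell\circ\sigma_0|_{S_0})$ for $\ell:Z\to S^j$. By (i), every map $g:Y\to S^j$ has the form $\ell\circ\sigma_0$, with $\ell=g\circ\pi$. Now apply Lemma 4.

(2) Let $\ell$ be associated with an admissible pair whose region is the interior of a box. By (iii), either $\ell\circ\sigma_0$ factors through $\mathbb R^j$, or some $\ell\circ\sigma_s$ is constant. In both cases the degree is zero by (ii).

(3) Let $(L,\operatorname{int}(B'\times[a,b]))$ be admissible for $G^{+1}$, with associated map $\ell$. By Lemma 2, (S3) and (ii), its degree is, up to sign, the degree of
$$\ell\circ(\sigma_s\times\mathrm{id}):\ S_0\times([-1,1],\{\pm1\})\to(S^{j+1},\infty),$$
for any $s$. If $B'$ misses some $\sigma_s(Y)$, this map is constant and the degree is zero.

Otherwise $\sigma_0(Y)\subseteq\operatorname{int}B'$. By admissibility, $L$ has no zero on $\sigma_0(Y)\times\{a,b\}$. So $L/|L|$ defines two maps $g_a,g_b:Y\to S^j$. The degree of $L$ on the cylinder $\sigma_0(S_0)\times[a,b]$ is the degree of $L/|L|$ on its boundary. Hence the pair has degree
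$$\pm\big(\deg(g_b|_{S_0})-\deg(g_a|_{S_0})\big).$$
If this is non-zero, then $D_Q\neq\{0\}$ by Lemma 4.

Conversely, let $g:Y\to S^j$ have non-zero degree on $S_0$. Choose $L$ equal to $g\circ\pi$ on $Z\times\{1\}$ and to a constant unit vector on $Z\times\{-1\}$. It is admissible on the whole box $B\times[-1,1]$, and its degree is non-zero by the same formula. A polynomial approximation of $L$ gives a box certificate. ∎

**Example 2.** Let $j=2$ and $Q=(u_1^2-2u_0^2)$. Since $\sqrt2$ is irrational, no two added equations make $G$ a robustly satisfiable square system. But $\pi_*[G]=\pm[S_0]$ has infinite order in $H_2(Y)$, so $G^{+1}\in\mathcal F_{Eq}$ by (S3) and Theorem 1(1). Thus $G$ is robustly satisfiable, and one variable that does not occur in $G$ makes it certifiable.

The last lemma of this subsection reduces the equations to quadratic ones.

**Lemma 7.** *From a polynomial system $F$ one can compute a system $F'$ of equations of degree at most two, with the same deficiency and $D(F')=D(F)$.*

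*Proof.* Suppose that a monomial of degree at least three has the factor $x_ax_b$. Replace this factor by a new variable $y$, and add the equation $y-x_ax_b=0$. Let $y$ range over an interval $J$ that contains all values of $x_ax_b$ on $B$ in its interior.

Put $\gamma(x)=(x,x_ax_b)$. By the reduction property, an admissible pair $(L',\Omega')$ for the new system has, up to sign, the degree of the admissible pair $(L'\circ\gamma,\gamma^{-1}(\Omega'))$ for $F$. Every admissible pair $(L,\Omega)$ for $F$ arises in this way, from $(L,\Omega\times\operatorname{int}J)$. So the step preserves $D(F)$, and we repeat it until no such monomial is left. ∎

### 5.3 Recognizing systems that have a certificate

*Proof of Theorem 2.* We prove the upper bounds first.

*Upper bound for $\mathcal F_{Eq}$.* From the output of Lemma 3, compute a basis of $H^k(Z,Z_\partial;\mathbb Q)$, the cup products of its elements, and their values on $\pm[F]$. The criterion of Theorem 1(1) becomes a system of quadratic equations and one linear equation, to be solved over $\mathbb Q$. This is a reduction to $\mathrm{H10}(\mathbb Q)$. For odd $k$, only the linear equation remains.

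*Upper bound for $\mathcal F_{Box}$.* Apply Hardt's theorem to the family of all sub-boxes of $B$ with real endpoints, compatibly with the signs of the components of $F$. Two boxes in the same part are related by a homeomorphism that preserves these signs. It therefore preserves the solution set, its boundary part and, up to sign, the solution class. So the criterion of Theorem 1(2) is constant on each part.

Compute one box with real algebraic endpoints from each part. If the criterion holds for one of them, the resulting pair keeps its degree on a slightly smaller rational box. Hence $F\in\mathcal F_{Box}$ iff the criterion holds for one of these finitely many boxes. By Lemma 3, this is a computable disjunction of systems of equations over $\mathbb Q$. For even $k$ and for $k=1$, the systems are linear.

*Lower bounds.* Let $f$ be a polynomial with integer coefficients. Introducing variables for products gives integral equations $f_i(x_1,\dots,x_h)=0$ of degree at most two. They are solvable over $\mathbb Q$ iff $f=0$ is, and likewise over $\mathbb Z$. Let $Q$ consist of the forms
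$$u_0^2\,f_i(u_1/u_0,\dots,u_h/u_0).$$
Then $f$ has a rational zero iff $D_Q\ne\{0\}$, and an integer zero iff $1\in D_Q$.

For even $k$, construct $G$ with $j=k$. By Lemmas 2 and 6(1), $G\in\mathcal F_{Eq}$ iff $f$ has a rational zero, and $G$ has a certificate of degree 1 iff $f$ has an integer zero. Lemma 7 makes $G$ quadratic without affecting either statement.

For odd $k\ge3$, construct $G$ with $j=k-1$. Then $G^{+1}$ has deficiency $k$, and by Lemma 6(3) it lies in $\mathcal F_{Box}$ iff $f$ has a rational zero. ∎

### 5.4 Instantiation, linear equations and non-linear equations

We first show that the system of Example 1 refutes the conjecture.

**Lemma 8.** *Let $F=(xy+yz+zx)\cdot(x,y)$. If one variable is fixed at any real value, the resulting map is not robustly satisfiable on any box. In particular, $F\in\mathcal F_{RobLEq}\setminus\mathcal F_{RobI}$.*

*Proof.* The line $x=y=0$ lies on the cone $xy+yz+zx=0$, so this cone is the zero set of $F$. Fix one variable at $c$, and call the other two $v,w$. By symmetry of the cone, the zero set becomes
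$$(v+c)(w+c)=c^2 .$$
This is a hyperbola or a pair of crossing lines, so all its components are unbounded. A bounded open set with no zero on its boundary therefore contains no zero, and the degree on it vanishes. Fact 1 gives the first claim, and Example 1 the second. ∎

**Lemma 9.** *Every $F\in\mathcal F_{RobLEq}$ has box certificates on arbitrarily small boxes.*

*Proof.* Let $p$ be a robust solution of $H=(F,L)$, with $L$ affine. By Fact 1, every box around $p$ contains an open set on which $H$ has non-zero degree. That set contains a whole component of $H^{-1}(0)$. There are only finitely many components, so one of them is $\{p\}$, and $p$ is an isolated zero. By excision, $H$ has non-zero degree on all small boxes around $p$. On each of them, we may approximate the coefficients of $L$ by rationals. ∎

**Lemma 10.** *If $F\in\mathcal F_{Eq}$ and $\dim Z\le k$, then $F\in\mathcal F_{RobI}$.*

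*Proof.* By Theorem 1, $[F]\neq0$. A simplicial cycle representing $[F]$ therefore has a coefficient $a\neq0$ on some open $k$-simplex $\tau\subseteq\operatorname{int}B$. Since $\dim Z\le k$, the simplex $\tau$ is open in $Z$.

As $\tau$ is an analytic submanifold, we can split the variables as $(v,w)$, with $w\in\mathbb R^k$, so that $Z$ is a graph $v=\gamma(w)$ near some point of $\tau$. Choose a point $p=(\gamma(w_0),w_0)$ of this graph with $w_0$ dyadic, and put $L=w-w_0$.

In a small box around $p$, the only zero of $(F,L)$ is $p$, and $L|_Z$ is a local homeomorphism there. By Lemma 2, the degree on this box is $\pm a$. By the reduction property, $F(\cdot,w_0)$ has degree $\pm a$ on all small boxes around $\gamma(w_0)$. By Fact 1, this point is a robust solution. ∎

*Proof of Theorem 3.* The inclusions follow from [12, Theorem 2], Lemma 9 and Definition 2. The first is strict by Lemma 8.

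For the other two, construct $G$ from $j=2$ and the empty list $Q$, so that $D_Q=\mathbb Z$. By Lemma 6(3), $G^{+1}$ has box certificates, but not on arbitrarily small boxes. So $G^{+1}\in\mathcal F_{Box}\setminus\mathcal F_{RobLEq}$ by Lemma 9. By Lemma 6(1) and (2), $G\in\mathcal F_{Eq}\setminus\mathcal F_{Box}$.

The final claim is Lemma 10. ∎

The dimension bound cannot be relaxed, since the system of Lemma 8 has $\dim Z=k+1$.

## 6 Related Work

The closest work is that of Lipparini and Ratschan [12], which supplies the certificates, the classes $\mathcal F_{RobI}$ and $\mathcal F_{RobLEq}$, and the conjecture. They place $\mathcal F_{RobI}$ strictly between the systems with a regular solution and those with a robust solution. Fixing coordinates before applying an existence test is an older technique from rigorous optimization [11]. For over-constrained systems, Bassik [2] shows that it is NP-complete to decide whether a square subsystem with the same solutions can be selected.

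For square systems, Franek, Ratschan and Zgliczynski [10] show that the degree detects all robust zeros. For under-constrained systems, Franek, Krčál and Wagner [8] compute the primary and secondary obstructions directly. The cap product that defines $[F]$ appears in the study of well groups [7], and the formula in Lemma 3 is a variant of classical sign formulas for the degree [17]. Theorem 1 identifies the part of the primary obstruction that an ordinary degree computation can verify.

Franek and Krčál [6] consider whether all perturbations of a given size of a piecewise linear map to $\mathbb R^n$ have a zero. This is decidable on complexes of dimension at most $2n-3$, and undecidable in general. Our hardness results hold for a fixed deficiency, as small as two, and so concern dimensions in their decidable range once $n\ge k+3$. The relevant sphere here belongs to the added equations.

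The encoding of quadratic equations by Whitehead products in Lemma 4 is due to Čadek et al. [3]. The difference between odd and even spheres goes back to Serre [16], and parity also governs the decidability of smooth immersibility [14]. To our knowledge, the link with added equations and the polynomial realization in Lemma 5 are new.

## 7 Conclusions

We determined which analytic systems on a box can be certified by adding equations and computing a degree. If the solution set has at most the expected dimension, instantiating variables already achieves all that is possible. Otherwise linear equations can do more, and non-linear equations more still. For every deficiency $k\ge2$, recognizing the certifiable polynomial systems is decidable for one of the two certificate formats and equivalent to $\mathrm{H10}(\mathbb Q)$ for the other.

If up to two new variables are allowed, both formats certify exactly the systems whose primary obstruction has infinite order, which is a decidable condition for polynomial systems. We make no claim about the efficiency of our algorithms. Finding such certificates efficiently, and extending the criteria to formulas with inequalities and disjunctions, remain open.

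## References

1. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
2. O. Bassik. Squaring up by selection: NP-completeness at three simple roots. arXiv:2609.28909, 2026.
3. M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51, 2014.
4. A. Dold. *Lectures on Algebraic Topology*. Springer, 1972.
5. Y. Félix, S. Halperin, J.-C. Thomas. *Rational Homotopy Theory*. Springer, 2001.
6. P. Franek, M. Krčál. Robust satisfiability of systems of equations. *J. ACM* 62, 2015.
7. P. Franek, M. Krčál. On computability and triviality of well groups. *Discrete Comput. Geom.* 56, 2016.
8. P. Franek, M. Krčál, H. Wagner. Solving equations and optimization problems with uncertainty. *J. Appl. Comput. Topol.* 1, 2018.
9. P. Franek, S. Ratschan. Effective topological degree computation based on interval arithmetic. *Math. Comp.* 84, 2015.
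10. P. Franek, S. Ratschan, P. Zgliczynski. Quasi-decidability of a fragment of the first-order theory of real numbers. *J. Automated Reasoning* 57, 2016. arXiv:1309.6280.
11. R. B. Kearfott. On proving existence of feasible points in equality constrained optimization problems. *Math. Programming* 83, 1998.
12. E. Lipparini, S. Ratschan. Satisfiability of non-linear transcendental arithmetic as a certificate search problem. *J. Automated Reasoning* 69, 2025. arXiv:2303.16582.
13. S. Łojasiewicz. Triangulation of semi-analytic sets. *Ann. Scuola Norm. Sup. Pisa* 18, 1964.
14. F. Manin, S. Weinberger. Algorithmic aspects of immersibility and embeddability. *Int. Math. Res. Not.*, 2024.
15. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
16. J.-P. Serre. Groupes d'homotopie et classes de groupes abéliens. *Ann. of Math.* 58, 1953.
17. F. Stenger. Computing the topological degree of a mapping in $\mathbb R^n$. *Numer. Math.* 25, 1975.
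18. G. W. Whitehead. *Elements of Homotopy Theory*. Springer, 1978.
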